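\documentclass{article}
\usepackage[letterpaper, width=6.5in, height=9.0in]{geometry}
\usepackage[T1]{fontenc}
\usepackage{lmodern}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{booktabs}
\usepackage{float}
\usepackage[hidelinks,bookmarks=false]{hyperref}
\newfloat{algorithm}{t}{loa}
\floatname{algorithm}{Algorithm}
\newtheorem{theorem}{Theorem}
\newtheorem{corollary}{Corollary}
\newtheorem{lemma}{Lemma}
\newcommand{\SIEVE}{\textsc{Sieve}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Load}{\mathrm{Load}}
\newcommand{\Drop}{\mathrm{Drop}}
\newcommand{\Ent}{\mathsf{H}}
\newcommand{\Inf}{\mathsf{I}}
\newcommand{\hitobj}{H_{\mathrm{obj}}}
\newcommand{\hitbyte}{H_{\mathrm{byte}}}

\title{Near-Optimal Size-Aware SIEVE for Large Caches}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We give a randomized SIEVE variant for objects of unequal sizes and miss costs
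that keeps one small counter per resident object and no ghost entries. On every
trace of $T$ requests fixed in advance, its expected miss cost is at most
$1+\varepsilon$ times that of any offline schedule using a $1-\delta$ fraction
of the cache, plus $O(\varepsilon^{-1}\log\frac{2}{\varepsilon\delta})$ times
the cost of the objects that the schedule loads. The cache must be large: for
object or byte misses, it must exceed the schedule's largest object by a factor
of order $\log(8T/\varepsilon)/(\delta\varepsilon^2)$. For small $\varepsilon$
and $\delta\le\varepsilon^2/2$, no online policy has a load charge of smaller
order. Against static schedules the charge is $O(1/\varepsilon)$. With
$\delta=\varepsilon$, any demand policy attaining that charge needs
$\Omega(\log(1/\varepsilon))$ bits of state per cached object as
$\varepsilon\to0$, which matches the width of our counters.
\end{abstract}

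\section{Introduction}

A cache with a byte budget must decide how much space a hit is worth. If request
rates were known and constant, this would be a knapsack problem. In practice the
rates are unknown and keep changing, and an eviction rule such as
\SIEVE{}~\cite{ZYY24} has only a few bits per object with which to follow them.

Tanvir and Kesidis~\cite{TK26} ask whether \SIEVE{} can use object sizes while
keeping its small state and lazy eviction. They replace its visited bit with up
to two retention tokens, assigned by size, and measure relative gains in object
hit rate of up to $27.7\%$ on production traces. Eight tokens do better still,
and they leave the general combination of multi-bit counters and size-dependent
credit open. Their measurements raise two questions. How close can a token rule
come to the best use of the cache? How large must its counters be?

No online policy can match an offline schedule that replaces its contents for
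free. We therefore charge a schedule $S$ for the objects it loads, and look for
guarantees of the form
\begin{equation}
\E M\le(1+\varepsilon)\,M(S)+\kappa\,\Load(S).
\label{eq:form}
\end{equation}
Here $M$ and $M(S)$ are the miss costs of the policy and the schedule. The
factor $1+\varepsilon$ matters for hit rates, since even a factor of two says
nothing when the best miss ratio is $50\%$. The \emph{load charge} $\kappa$
measures speed of adaptation. It is the number of extra misses that the policy
may suffer for each object that the schedule brings in.

Our contributions are as follows.
\begin{itemize}
\item We introduce Recoil \SIEVE{} (Section~\ref{sec:policy}). Its counters hold
at most $K=O(\varepsilon^{-1}\log\frac{2}{\varepsilon\delta})$ tokens, a number
that does not depend on the cache size, the catalog, or the trace.
\item We prove \eqref{eq:form} with $\kappa=O(K)$ for unequal sizes and costs
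(Theorem~\ref{thm:main}). The trace is arbitrary but fixed in advance. The
schedule may use a $1-\delta$ fraction of the cache, and its objects must be
small relative to the cache in the sense of \eqref{eq:size}. Against a schedule
that uses the whole cache, an additive form of the bound holds under the same
size condition.
\item We show that this load charge has the best possible order when
$\varepsilon\le1/16$ and $\delta\le\varepsilon^2/2$, even among online policies
with unlimited memory and computation (Theorem~\ref{thm:charge}).
\item Against static schedules our charge is $O(1/\varepsilon)$. For
$\delta=\varepsilon\to0$, every demand policy with such a charge needs
$\Omega(\log(1/\varepsilon))$ bits of total state per cached object
(Theorem~\ref{thm:bits}). This is the width of our counters.
\end{itemize}

Section~\ref{sec:background} gives the model, the earlier work, and the policy.
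Sections~\ref{sec:upper} and~\ref{sec:lower} state the upper and lower bounds,
and Sections~\ref{sec:discussion} and~\ref{sec:conclusion} discuss them. The
proofs of the three theorems are in
Appendices~\ref{app:upper}--\ref{app:bits}.

\section{Background and Token-Based Cache Replacement}
\label{sec:background}

\subsection{Cache Model and Offline Benchmarks}

The cache has capacity $B$ and starts empty. The trace $x_1,\ldots,x_T$ does not
depend on the policy's random choices. Object $x$ has size $L_x\in(0,B]$ and
miss cost $v_x>0$, both visible when it is requested. A \emph{demand} policy can
insert only the object just requested, and it may decline to do so. Let $M$ be
the total cost of the policy's misses, and let $W=\sum_t v_{x_t}$.

We assume that costs are scaled so that $v_x\ge L_x$. The choice $v_x=B$ gives
the object hit rate $\hitobj=1-M/W$, and the choice $v_x=L_x$ gives the byte hit
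rate $\hitbyte=1-M/W$. The \emph{class} and \emph{token weight} of $x$ are
\[
j(x)=\lceil\log_2(v_x/L_x)\rceil\ge0,
\qquad
w_x=2^{j(x)}L_x\in[v_x,2v_x).
\]

A \emph{schedule} $S=(S_1,\ldots,S_T)$ specifies the set $S_t$ of objects held
when request $t$ arrives. It may depend on the entire trace. Its capacity and
miss cost are
\[
B_S=\max_t\sum_{x\in S_t}L_x,
\qquad
M(S)=\sum_{t:\,x_t\notin S_t}v_{x_t}.
\]
A \emph{stay} of $x$ is a maximal interval of indices $t$ with $x\in S_t$. Let
$\Load(S)$ be the sum of $v_x$ over all stays, and let $\Drop(S)\le\Load(S)$ be
the same sum over the stays that end before $T$. A \emph{static} schedule holds
one set throughout, so its $\Drop(S)$ is zero.

Let $\Lambda_j$ be the largest size of a class-$j$ object that $S$ ever holds,
or zero if there is none, and put $\Lambda(S)=\sum_j\Lambda_j$. If $L_{\max}$ is
the largest size that $S$ holds, then $\Lambda(S)=L_{\max}$ for the byte hit
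rate. For the object hit rate the classes are dyadic size ranges, so
$\Lambda(S)\le3L_{\max}$.

\subsection{Replacement Policies and Their Guarantees}

GreedyDual-Size and Landlord charge resident objects rent in proportion to their
size~\cite{CaoIrani97,Young02}. Against an offline cache of capacity
$(1-\delta)B$ they have competitive ratio about $1/\delta$. Randomized policies
obtain logarithmic ratios for general sizes and costs by rounding a fractional
solution~\cite{BBN12,ACER12}. These ratios multiply the whole offline cost, so
they do not give the factor $1+\varepsilon$ in \eqref{eq:form}.

For equal sizes, no-regret policies approach the best static
cache~\cite{Paschos19,Bhattacharjee20}, and recent ones need only logarithmic or
constant amortized time~\cite{CarraNeglia24,BenMazziane25}. They keep state for
nonresident objects. For unequal sizes, Mhaisen et al.~\cite{Mhaisen22} compete
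with half of the best static hit count. Guarantees that treat misses and loads
separately go back to expert tracking~\cite{HW98} and finely competitive
paging~\cite{BBK99}, and were developed further in~\cite{BCNS16,DM19}. That line
of work is the closest in form to \eqref{eq:form}. Its caching results concern
equal sizes and also keep state for nonresident objects.

Under the Independent Reference Model (IRM), size-dependent random admission can
approach the knapsack optimum~\cite{NegliaCM18}, and AdaptSize~\cite{AdaptSize17}
tunes such a rule online. Wang et al.\ study multi-token CLOCK and \SIEVE{}
variants through mean-field and timer approximations~\cite{Wang26a,Wang26b}. Our
analysis treats the finite cache directly and has no traffic model.

\subsection{Canonical and Threshold \SIEVE{}}

\SIEVE{} stores objects in arrival order and marks them on a hit. Its hand moves
only when space is needed. It unmarks the objects that it passes and removes an
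unmarked one. The threshold rules of~\cite{TK26} replace the mark with a
counter, which a hit sets to $0$, $1$, or $2$ according to the object's size.

These rules are deterministic, which excludes \eqref{eq:form} for small
$\varepsilon$ and $\delta$. A deterministic policy misses every request of some
trace on $B+1$ unit-size objects. On that trace, the best static set of capacity
$(1-\delta)B$ misses a fraction of at most $\delta+2/B$.

\subsection{Recoil \SIEVE{}}
\label{sec:policy}

Algorithm~\ref{alg:recoil} has two parameters, $q$ and $K$. A \emph{$q$-coin} is
an independent coin that succeeds with probability $q$. Each class has its own
queue. The hand works in \emph{rounds} $r=1,2,\ldots$, where round $r$ consists
of one \emph{sweep} of every class $j$ such that $2^j$ divides $r$, in
increasing order of $j$. For the object hit rate, halving an object's size thus
halves the rate at which it spends tokens.

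\begin{algorithm}[H]
\caption{Recoil \SIEVE{}}
\label{alg:recoil}
\vspace{2pt}\hrule\vspace{4pt}
\begin{tabbing}
\quad\=\quad\=\kill
\textbf{State:} one queue per class; hand; counter $c_x\in\{0,\ldots,K\}$ for each resident $x$.\\[2pt]
\textbf{On request for $x$:} \emph{count} it with probability $v_x/w_x$; an uncounted request changes nothing.\\[2pt]
\textbf{On counted miss:} if a $q$-coin succeeds, append $x$ to its queue with $c_x\gets1$.\\[2pt]
\textbf{On counted hit:} $c_x\gets c_x+1$; if now $c_x=K+1$ (an \emph{overflow}), then\\
\> $c_x\gets K$\\
\> \textbf{while} $c_x>1$ and a fresh $q$-coin fails \textbf{do} $c_x\gets c_x-1$\\[2pt]
\textbf{While the resident bytes exceed $B$:}\\
\> \textbf{if} no sweep is open \textbf{then} open the next sweep\\
\> \textbf{else if} the open sweep has examined every resident of its class \textbf{then} close it\\
\> \textbf{else} examine its oldest unexamined resident $y$: evict $y$ if $c_y=0$, otherwise $c_y\gets c_y-1$
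\end{tabbing}
\vspace{2pt}\hrule
\end{algorithm}

A sweep can stay open across many requests. An object admitted or readmitted
while its class is being swept is unexamined. We call the random decrease after
an overflow the \emph{recoil}.

Several ingredients are borrowed. The tokens play the role of Landlord's credit.
CAMP~\cite{CAMP14} also groups objects into queues by cost per byte. Admitting
with a coin and counting exactly afterwards is the counting sample of Gibbons
and Matias~\cite{GM98}, who also shorten counts by repeated coin flips. Cohen et
al.~\cite{CCD12} develop such samples for signed updates.

\section{Guarantees on Arbitrary Traces}
\label{sec:upper}

\subsection{Miss Cost}

\begin{theorem}
\label{thm:main}
Let $\varepsilon,\delta\in(0,1]$, and run Recoil \SIEVE{} with
\[
q=\frac{\varepsilon}{8},
\qquad
K=1+\Bigl\lceil\frac{8}{\varepsilon}\ln\frac{32}{\varepsilon\delta}\Bigr\rceil .
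\]
Fix any trace of length $T$ and any schedule $S$ such that
\begin{equation}
B\ge\frac{384\ln(8T/\varepsilon)}{\delta\varepsilon^2}\,\Lambda(S),
\label{eq:size}
\end{equation}
and put $\Gamma=(240/\varepsilon)\Load(S)+7K\,\Drop(S)$.
\begin{enumerate}
\item[(a)] If $B_S\le(1-\delta)B$, then $\E M\le(1+\varepsilon)M(S)+\Gamma$.
\item[(b)] If $B_S\le B$, then $\E M\le M(S)+(\varepsilon+\delta)W+\Gamma$.
\end{enumerate}
\end{theorem}

The policy does not know $T$ or $S$, so one choice of parameters serves all of
these schedules at once. Condition \eqref{eq:size} concerns only the objects
that $S$ holds. The trace may contain much larger ones.

\subsection{Object and Byte Hit Rates}

Part (b), with a static schedule and $\Lambda(S)\le3L_{\max}$, gives the
following comparison at equal capacity.

\begin{corollary}
\label{cor:hit}
Let $\delta=\varepsilon$. Let $S$ be any set of objects of total size at most
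$B$ whose largest size satisfies
$B\ge1152\,\varepsilon^{-3}L_{\max}\ln(8T/\varepsilon)$. On every trace of
length $T$, the policy with $v_x=B$ and the policy with $v_x=L_x$ satisfy,
respectively,
\[
\E\hitobj\ge\hitobj(S)-2\varepsilon-\frac{240\,|S|}{\varepsilon T},
\qquad
\E\hitbyte\ge\hitbyte(S)-2\varepsilon-\frac{240\,B}{\varepsilon\sum_tL_{x_t}} .
\]
\end{corollary}

Under the IRM, the next request is independent of the cache contents. No online
policy then has a higher expected object hit rate than the best fixed set. If
that set meets the size condition, the first bound therefore holds against every
online policy, whatever the popularities and their correlation with size.

\subsection{Runtime and Metadata}
\label{sec:overhead}

Each examination removes a token or an object. Each overflow coin removes a
token or ends the overflow. These operations therefore number $O(T)$ in total.
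Sweeps of empty queues can be skipped with a bit mask of the nonempty classes:
if $j$ is the lowest such class, only rounds divisible by $2^j$ do anything. The
work is thus $O(1)$ amortized word operations and coin flips per request,
provided that the mask fits in a word. Hits never reorder a queue.

The proof of Theorem~\ref{thm:main} does not use the order or timing of
examinations within a sweep. The hand may instead follow identifier order and
examine at once any object inserted behind it. For a catalog of $N$ objects of
equal size and cost, the entire state then fits in
$N\lceil\log_2(K+2)\rceil+O(\log N)$ bits.

\subsection{Why the Token Rule Works}

A resident object pays about one unit of token weight per byte in each round.
Rounds begin only when the cache is full, so $R$ rounds collect about $BR$.
Except for a few tokens issued at admission, this rent was earned by hits.
Charging $S$ at the same rate would collect at most about $B_SR$. It remains to
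show that the policy also earns the surplus that the objects of $S$ have left
after paying rent.

Part of this surplus is lost whenever a useful object waits for admission, which
takes about $1/q$ counted requests. The recoil offsets the loss. An object that
has overflowed and then falls out of use leaves about $1/q$ sweeps early, and so
saves that much rent. The two amounts nearly cancel.

The difficulty is that the hand's motion depends on the same coins, so the
constant-examination-time approximation is not available. However, one sweep
closing can be described with about $\log T$ bits, while a sweep may charge many
objects. This limits how far the hand can bias the coins, and it leads to
condition~\eqref{eq:size}.

\section{Limits on Online Policies}
\label{sec:lower}

Both lower bounds already hold for unit sizes and costs.

\subsection{Load Charge}

\begin{theorem}
\label{thm:charge}
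Let $0<\varepsilon\le1/16$, $0<\delta\le\varepsilon/32$, and
$n=\lfloor\varepsilon/(2\delta)\rfloor$. Let $B\ge2n/\varepsilon$ be a multiple
of $n-1$. Suppose that an online policy of capacity $B$ satisfies
\eqref{eq:form}, with $\kappa\ge0$, for all traces of length at most
$Bn\ln n/\varepsilon^2$ and all schedules with $B_S\le(1-\delta)B$. Then
\[
\kappa\ge\frac{\ln n}{1250\,\varepsilon}.
\]
\end{theorem}

The policy may be randomized, may prefetch, and may remember all past requests.
When $\delta\le\varepsilon^2/2$, the bound is
$\Omega(\varepsilon^{-1}\log\frac{1}{\varepsilon\delta})$. The traces have
length linear in $B$, so \eqref{eq:size} holds for large $B$. In this range the
load charge of Theorem~\ref{thm:main}(a) is optimal up to an absolute constant.

\subsection{Counter Width}

The \emph{state} of a policy is everything that it retains between requests,
including the cache contents and any ordering of them. The policy may also read
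the request index and a random string at no charge.

\begin{theorem}
\label{thm:bits}
Let $C>0$ and $0<\varepsilon\le1/64$, and let $B\ge1/\varepsilon$ be an integer.
Suppose that a demand policy of capacity $B$ satisfies \eqref{eq:form} with
$\kappa=C/\varepsilon$ for all traces of length $B\lceil C/\varepsilon^2\rceil$
on $2B$ objects and all static schedules with $B_S\le(1-\varepsilon)B$. Then
$C\ge2^{-12}$, and with $b=\lceil2^{15}C\rceil$ the policy needs at least
\[
\frac{B}{b}\,\bigl\lfloor\log_b\bigl(2^{-14}\varepsilon^{-2}\bigr)\bigr\rfloor
\]
bits of state.
\end{theorem}

Thus $1/\varepsilon$ is the best order of load charge against static schedules,
and for fixed $C$ it requires $\Omega(B\log(1/\varepsilon))$ bits as
$\varepsilon\to0$. For $\delta=\varepsilon$ and large $B$, the identifier-order
policy of Section~\ref{sec:overhead} meets the hypothesis with $C=240$ and uses
$O(B\log(1/\varepsilon))$ bits. The proof adapts the information method of
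Braverman, Garg, and Woodruff for the coin problem~\cite{BGW20}.

\section{Discussion}
\label{sec:discussion}

\paragraph{Where size enters.}
The threshold rules let size determine the credit that a hit restores. In Recoil
\SIEVE{}, credit accumulates over hits, and size determines how fast it is
spent. An object gains tokens on average when the miss cost that it saves per
byte exceeds the current rent, which is the greedy knapsack criterion. Changing
the operator's objective only changes $v_x$.

\paragraph{Ghost histories.}
The best-performing policies in~\cite{TK26} use ghost entries.
Theorems~\ref{thm:main} and~\ref{thm:charge} show that, in the range where both
apply, such history can improve the worst-case load charge by at most a constant
factor. It may still help on particular workloads.

\paragraph{Limitations.}
We report no experiments, and the constants are not optimized. Those in
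Theorem~\ref{thm:bits} give no useful bound at practical values of
$\varepsilon$. That theorem also counts queue order as state, so it does not
exclude a one-bit policy that stores information in its ordering.
Theorem~\ref{thm:main} holds in expectation and does not cover requests that
react to the cache contents. We do not know whether the factor $\log T$ in
\eqref{eq:size} is necessary.

\section{Conclusion}
\label{sec:conclusion}

In a cache that satisfies \eqref{eq:size}, a \SIEVE{}-like token rule comes
within a factor $1+\varepsilon$ of the miss cost of any schedule of capacity
$(1-\delta)B$, apart from a charge for that schedule's loads. This holds for
unequal sizes and costs on every fixed trace. In the ranges covered by
Theorems~\ref{thm:charge} and~\ref{thm:bits}, the load charge and the counter
width have the best possible order.

\begin{thebibliography}{99}
\small

\bibitem{ACER12}
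A.~Adamaszek, A.~Czumaj, M.~Englert, and H.~R\"acke.
An $O(\log k)$-Competitive Algorithm for Generalized Caching.
In \emph{SODA}, 2012.

\bibitem{BBN12}
N.~Bansal, N.~Buchbinder, and J.~Naor.
Randomized Competitive Algorithms for Generalized Caching.
\emph{SIAM Journal on Computing}, 41(2), 2012.

\bibitem{BenMazziane25}
Y.~Ben Mazziane, F.~Faticanti, S.~Alouf, and G.~Neglia.
Efficient and Optimal No-Regret Caching under Partial Observation.
arXiv:2503.02758, 2025.

\bibitem{AdaptSize17}
D.~S. Berger, R.~K. Sitaraman, and M.~Harchol-Balter.
AdaptSize: Orchestrating the Hot Object Memory Cache in a Content Delivery Network.
In \emph{NSDI}, 2017.

\bibitem{Bhattacharjee20}
R.~Bhattacharjee, S.~Banerjee, and A.~Sinha.
Fundamental Limits on the Regret of Online Network-Caching.
\emph{Proc. ACM Meas. Anal. Comput. Syst.}, 4(2), 2020.

\bibitem{BBK99}
A.~Blum, C.~Burch, and A.~Kalai.
Finely-Competitive Paging.
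In \emph{FOCS}, 1999.

\bibitem{BGW20}
M.~Braverman, S.~Garg, and D.~P. Woodruff.
The Coin Problem with Applications to Data Streams.
In \emph{FOCS}, 2020.

\bibitem{BCNS16}
N.~Buchbinder, S.~Chen, J.~Naor, and O.~Shamir.
Unified Algorithms for Online Learning and Competitive Analysis.
\emph{Mathematics of Operations Research}, 41(2), 2016.

\bibitem{CaoIrani97}
P.~Cao and S.~Irani.
Cost-Aware WWW Proxy Caching Algorithms.
In \emph{USITS}, 1997.

\bibitem{CarraNeglia24}
D.~Carra and G.~Neglia.
An Online Gradient-Based Caching Policy with Logarithmic Complexity and Regret Guarantees.
arXiv:2405.01263, 2024.

\bibitem{CCD12}
E.~Cohen, G.~Cormode, and N.~Duffield.
Don't Let the Negatives Bring You Down: Sampling from Streams of Signed Updates.
In \emph{SIGMETRICS}, 2012.

\bibitem{DM19}
A.~Daniely and Y.~Mansour.
Competitive Ratio versus Regret Minimization: Achieving the Best of Both Worlds.
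arXiv:1904.03602, 2019.

\bibitem{CAMP14}
S.~Ghandeharizadeh, S.~Irani, J.~Lam, and J.~Yap.
CAMP: A Cost Adaptive Multi-Queue Eviction Policy for Key-Value Stores.
In \emph{Middleware}, 2014.

\bibitem{GM98}
P.~B. Gibbons and Y.~Matias.
New Sampling-Based Summary Statistics for Improving Approximate Query Answers.
In \emph{SIGMOD}, 1998.

\bibitem{HW98}
M.~Herbster and M.~K. Warmuth.
Tracking the Best Expert.
\emph{Machine Learning}, 32(2), 1998.

\bibitem{Mhaisen22}
N.~Mhaisen, A.~Sinha, G.~Paschos, and G.~Iosifidis.
Optimistic No-regret Algorithms for Discrete Caching.
\emph{Proc. ACM Meas. Anal. Comput. Syst.}, 6(3), 2022.

\bibitem{NegliaCM18}
G.~Neglia, D.~Carra, and P.~Michiardi.
Cache Policies for Linear Utility Maximization.
\emph{IEEE/ACM Transactions on Networking}, 26(1), 2018.

\bibitem{Paschos19}
G.~S. Paschos, A.~Destounis, L.~Vigneri, and G.~Iosifidis.
Learning to Cache with No Regrets.
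In \emph{INFOCOM}, 2019.

\bibitem{RussoZou16}
D.~Russo and J.~Zou.
Controlling Bias in Adaptive Data Analysis Using Information Theory.
In \emph{AISTATS}, 2016.

\bibitem{TK26}
R.~H. Tanvir and G.~Kesidis.
Caching Policies based on Object Sizes.
arXiv:2610.21035, 2026.

\bibitem{Wang26a}
Y.~Wang, P.~Desnoyers, and B.~Van Houdt.
Performance Analysis of the Randomized SIEVE/CLOCK Cache Replacement Algorithm.
\emph{Proc. ACM Meas. Anal. Comput. Syst.}, 10(2), 2026.

\bibitem{Wang26b}
Y.~Wang, P.~Desnoyers, and B.~Van Houdt.
TTL Approximations for a Family of CLOCK-Like Cache Replacement Policies.
arXiv:2611.24549, 2026.

\bibitem{Young02}
N.~E. Young.
On-Line File Caching.
\emph{Algorithmica}, 33(3), 2002.

\bibitem{ZYY24}
Y.~Zhang, J.~Yang, Y.~Yue, Y.~Vigfusson, and K.~V. Rashmi.
SIEVE is Simpler than LRU: an Efficient Turn-Key Eviction Algorithm for Web Caches.
In \emph{NSDI}, 2024.

\end{thebibliography}

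\appendix

\section{Miss-Cost Guarantee Details}
\label{app:upper}

This appendix proves Theorem~\ref{thm:main}. Fix the trace and a schedule $S$
with $B_S\le B$. We omit $S$ from $\Load$, $\Drop$, and $\Lambda$.

\subsection{Token Stacks}

Identify each counted request for $x$ with a \emph{token} of weight $w_x$. The
token of request $t$ is \emph{held} if $x_t\in S_t$. A \emph{tick} of class $j$
is the closing of a class-$j$ sweep. A round \emph{begins} when its first sweep
opens, and $R$ is the number of rounds begun. For the analysis, we give every
object two stacks.

The \emph{reference stack} of $x$ receives every token of $x$, whether or not
$x$ is resident. At each tick of class $j(x)$, its top token, if any, is popped.
A token is \emph{transient} if it is eventually popped from the reference stack
and never has more than $K$ tokens above it there. Otherwise it is
\emph{lasting}. This classification depends only on which requests are counted
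and on the number of ticks of the class during each request.

The \emph{real stack} of $x$ has height $c_x+e_x$ when $x$ is resident, and is
empty otherwise. Here $e_x=1$ if $x$ has survived an examination in the
currently open sweep, and $e_x=0$ otherwise. The stack evolves as follows.
\begin{itemize}
\item A counted hit or an admission pushes its token.
\item An examination leaves the stack unchanged. It either moves one unit from
$c_x$ to $e_x$, or evicts an object whose stack is already empty.
\item At a tick, every resident of the class has $e_x=1$. Its top token is
popped and $e_x$ returns to zero.
\item An overflow discards the bottom token. The tokens that were in positions
$2,\ldots,K$ from the bottom then go \emph{on trial} in turn, with one $q$-coin
each. Failure discards the token, and success ends the overflow. If all $K-1$
trials fail, the token that was in position $K+1$ becomes the bottom token
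\emph{by default}. This has probability $p=(1-q)^{K-1}$.
\end{itemize}
An overflow never empties the stack. A token goes on trial at most once, because
after a success it is the bottom token.

\begin{lemma}
\label{lem:stack}
The real stack is always a top segment of the reference stack. Every token
popped from a real stack is transient.
\end{lemma}

\begin{proof}
A token enters only the reference stack when its request misses and is not
admitted, and the real stack is then empty. A tick pops the same token from both
stacks unless the real stack is empty. Overflows remove tokens from the bottom
of the real stack. This proves the first claim. After each counter update,
including any recoil, the real stack has at most $K+1$ tokens. A token that
remains in it until it is popped therefore never has more than $K$ tokens above
it.
\end{proof}

\subsection{Accounting Along One Run}

Each symbol below denotes the total weight of a set of tokens.
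\begin{center}
\begin{tabular}{ll}
\toprule
Symbol & Tokens\\
\midrule
$W'$, $M'$, $M'_S$ & all tokens; those whose request misses; those not held\\
$A$ & those whose request causes an admission\\
$P$ & those popped from real stacks\\
$U$ & held transient tokens\\
$D$, $D_1$ & held lasting tokens whose request misses; those of them that are admitted\\
$F$, $F_1$ & held transient tokens that go on trial; those of them that succeed\\
$\Phi$ & held transient tokens that become the bottom token by default\\
\bottomrule
\end{tabular}
\end{center}
Whether a request misses is determined before it is counted. It is counted with
probability $v_x/w_x$ and then has weight $w_x$. Hence
\begin{equation}
\E W'=W,\qquad \E M'=\E M,\qquad \E M'_S=M(S),\qquad \E A=q\,\E M .
\label{eq:means}
\end{equation}

\begin{lemma}
\label{lem:account}
Every run satisfies
\begin{align}
BR&\le P+A\le W'-M'+2A, \label{eq:rent}\\
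M'-2A&\le M'_S+U-BR+(D-D_1)-(F-F_1), \label{eq:balance}\\
U&\le B_SR+2\Load+2(K+1)\Drop, \label{eq:transient}\\
D_1&\le F_1+\Phi+2\Load. \label{eq:match}
\end{align}
\end{lemma}

\begin{proof}
\emph{Inequality \eqref{eq:rent}.} More than $B$ bytes are resident whenever a
round begins. Consider one residence of a class-$j$ object $x$, starting at its
admission, during which $k$ tokens are popped from its real stack. Suppose that
rounds $r_1,\ldots,r_2$ begin during this residence. Each multiple of $2^j$ in
$[r_1,r_2-1]$ gives a tick during the residence, and hence a pop. Thus
$r_2-r_1+1\le(k+1)2^j$. Multiplying by $L_x$ and summing over residences gives
$BR\le P+A$. The tokens that enter real stacks have total weight $W'-M'+A$,
which bounds $P$.

\emph{Inequality \eqref{eq:balance}.} Among the tokens that enter real stacks,
consider three sets. The popped tokens have weight $P\ge BR-A$. The held lasting
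tokens have weight $(W'-M'_S-U)-(D-D_1)$. The held transient tokens discarded
after a failed trial have weight $F-F_1$. These sets are disjoint by
Lemma~\ref{lem:stack}, so their weights sum to at most $W'-M'+A$. Rearranging
gives the claim.

\emph{Inequality \eqref{eq:transient}.} Let $I$ be a stay of a class-$j$ object
$x$, and let $R_I$ rounds begin while the requests in $I$ are processed. The
ticks in $I$ belong to $R_I+1$ consecutive rounds, so class $j$ has at most
$R_I/2^j+1$ of them. A transient token of $x$ created in $I$ is either popped
from the reference stack by one of these ticks, or is among its top $K+1$ tokens
at the end of $I$. The second case is impossible if $I$ ends at $T$. Multiply by
$w_x=2^jL_x<2v_x$, sum over stays, and use $\sum_IL_xR_I\le B_SR$.

\emph{Inequality \eqref{eq:match}.} In a stay of $x$, let $t<t'$ be consecutive
admissions of $x$ with lasting tokens. Just after admission $t$, the real stack
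contains only token $t$. The object is evicted before $t'$, so the stack becomes
empty in between. It first does so when some token $u$ with $t\le u<t'$ is
popped. This token is held, and it is transient by Lemma~\ref{lem:stack}, so
$u\ne t$. It was therefore pushed onto a nonempty real stack. The tokens beneath
it can only have left through overflows, so $u$ became the bottom token by a
successful trial or by default. Distinct admissions $t$ give distinct tokens
$u$. This accounts for all admissions counted in $D_1$ except the last one in
each stay, and those have total weight at most $2\Load$.
\end{proof}

\subsection{Dependence Between the Coins and the Hand}

Whether a token is lasting depends on future ticks, and those depend on the
token's own coin. We therefore cannot assert that $\E D_1=q\,\E D$. We use a
martingale form of a standard bound on selection bias;
compare~\cite{RussoZou16}.

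\begin{lemma}
\label{lem:select}
Let $\xi_1,\ldots,\xi_n\in\{0,1\}$ be adapted to a filtration $(\mathcal F_i)$,
with $\Pr(\xi_i=1\mid\mathcal F_{i-1})=\rho$. Let $\pi$ be a positive
probability distribution on a countable set. For each $\sigma$ in that set, let
$a_i(\sigma)\in[0,w]$ be $\mathcal F_{i-1}$-measurable. Then, for any random
element $\sigma^*$ of the set and any $\eta\in(0,1]$,
\[
\Bigl|\E\sum_ia_i(\sigma^*)(\xi_i-\rho)\Bigr|
\le\eta\rho\,\E\sum_ia_i(\sigma^*)+\frac{w}{\eta}\,\E\ln\frac1{\pi(\sigma^*)} .
\]
\end{lemma}

\begin{proof}
For $|u|\le1$, a Bernoulli variable $\xi$ with mean $\rho$ satisfies
$\E e^{u(\xi-\rho)}\le e^{\rho(e^u-1-u)}\le e^{\rho u^2}$. Apply this
conditionally with $u=\pm\eta a_i(\sigma)/w$, for which
$u^2\le\eta^2a_i(\sigma)/w$. For each fixed $\sigma$ and either sign,
\[
Z(\sigma)=\pm\frac{\eta}{w}\sum_ia_i(\sigma)(\xi_i-\rho)
-\frac{\eta^2\rho}{w}\sum_ia_i(\sigma)
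\]
then satisfies $\E e^{Z(\sigma)}\le1$. Hence
$\E[\pi(\sigma^*)e^{Z(\sigma^*)}]\le\sum_\sigma\pi(\sigma)\E e^{Z(\sigma)}\le1$.
Jensen's inequality gives $\E Z(\sigma^*)\le\E\ln(1/\pi(\sigma^*))$.
\end{proof}

\begin{lemma}
\label{lem:coins}
Let $\ell=\ln(T/q)$ and $J=\ell\Lambda\,\E R+4q\,\Load$. Then
\[
\E D_1\ge(1-q)q\,\E D-J/q,\qquad
\E F_1\le(1+q)q\,\E F+J/q,\qquad
\E\Phi\le2p\,\E U+J .
\]
\end{lemma}

\begin{proof}
Condition on which requests are counted. This does not affect the law of the
$q$-coins. Fix a class $j$ with $\Lambda_j>0$. A \emph{tick pattern} is a vector
$\sigma=(n_1,\ldots,n_T)$ of nonnegative integers. Let $\sigma^*$ record the
actual number of class-$j$ ticks during each request. Every fixed $\sigma$,
whether or not it occurs, defines reference stacks. It therefore classifies the
class-$j$ tokens, without any randomness, as $\sigma$-transient or
$\sigma$-lasting.

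Put $z=q/T$ and $\pi(\sigma)=\prod_t(1-z)z^{n_t}$. Class $j$ has at most $R/2^j$
ticks, and $-T\ln(1-z)\le2q$. Its held tokens have weight at most
$w=2^j\Lambda_j$, and
\begin{equation}
w\ln\frac1{\pi(\sigma^*)}\le\ell\Lambda_jR+2q\,2^j\Lambda_j .
\label{eq:code}
\end{equation}
The schedule loads its largest object of each class at least once, so
$\sum_j2^j\Lambda_j\le2\Load$. The right side of \eqref{eq:code}, summed over
$j$, therefore has unconditional expectation at most $J$.

Apply Lemma~\ref{lem:select} to three sequences of class-$j$ experiments in the
actual run.
\begin{enumerate}
\item The admission coins, with $\rho=\eta=q$. The weight $a_i(\sigma)$ is $w_x$
if the request's token is held and $\sigma$-lasting.
\item The trials, with $\rho=\eta=q$. The weight is $w_x$ if the token on trial
is held and $\sigma$-transient.
\item The overflows, with $\rho=p$ and $\eta=1$, where $\xi_i=1$ means that all
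trials fail. The weight is $w_x$ if the token in position $K+1$ from the bottom
is held and $\sigma$-transient.
\end{enumerate}
All other weights are zero. In each case $\mathcal F_{i-1}$ is the history of
the run before experiment $i$, which determines the token concerned. The number
of experiments is bounded, and we pad each sequence to a fixed length with
independent experiments of weight zero.

At $\sigma^*$, the sums $\sum_ia_i$ and $\sum_ia_i\xi_i$ are $D$ and $D_1$ in
the first case, and $F$ and $F_1$ in the second. In the third case
$\sum_ia_i\xi_i=\Phi$ and $\sum_ia_i\le U$. Indeed, a token is in position $K+1$
at the start of at most one overflow, because every overflow of its stack lowers
its position and nothing raises it. Summing over classes and removing the
conditioning proves the three bounds.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:main}}

In this subsection, every random quantity stands for its expectation. The first
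two bounds of Lemma~\ref{lem:coins} give
\[
D\le qD+\frac{D_1}{q}+\frac{J}{q^2},
\qquad
F\ge\frac{(1-q)F_1}{q}-\frac{J}{q^2}.
\]
By \eqref{eq:means}, $D\le M$ and $D_1\le qM$. Using \eqref{eq:match} and the
third bound of Lemma~\ref{lem:coins},
\begin{align*}
(D-D_1)-(F-F_1)
&\le qD+D_1+\frac{1-2q}{q}\,(D_1-F_1)+\frac{2J}{q^2}\\
&\le 2qM+\frac{2\Load}{q}+\frac{2p}{q}\,U+\frac{3J}{q^2}.
\end{align*}
Substituting this into \eqref{eq:balance} and expanding $J$ yields
\[
(1-4q)M\le M(S)+\Bigl(1+\frac{2p}{q}\Bigr)U-BR
+\frac{3\ell\Lambda}{q^2}R+\frac{14\,\Load}{q}.
\]
The choice of $K$ gives $p\le e^{-q(K-1)}\le q\delta/4$, so $2p/q\le\delta/2$.
Condition \eqref{eq:size} gives $3\ell\Lambda/q^2\le\delta B/2$. By
\eqref{eq:transient}, $B_S\le B$, and $3\le1/q$,
\begin{equation}
\Bigl(1-\frac\varepsilon2\Bigr)M
\le M(S)+\frac{15\,\Load}{q}+3(K+1)\Drop+\bigl(B_S-(1-\delta)B\bigr)R .
\label{eq:master}
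\end{equation}
Since $K\ge6$, the two middle terms on the right sum to at most $\Gamma/2$.

In case (a), the last term of \eqref{eq:master} is not positive, and
$1/(1-\varepsilon/2)\le1+\varepsilon\le2$ gives the claim. In case (b),
\eqref{eq:means} and \eqref{eq:rent} give $BR\le W-(1-2q)M\le W$. The last term
is then at most $\delta W$, and $M\le W$ completes the proof. \qed

\section{Load-Charge Lower Bound Details}
\label{app:charge}

This appendix proves Theorem~\ref{thm:charge}. As in the usual lower bounds for
expert tracking, we plant a small bias and redraw it before it can be learned.

\subsection{The Workload}

Let $m=B/(n-1)\ge2/\varepsilon$, and take $N=nm$ objects in $m$ groups of $n$.
Note that $n\ge16$. Put $\gamma=8\varepsilon\le1/2$ and
\[
\tau=\Bigl\lfloor\frac{N\ln n}{12\gamma^2}\Bigr\rfloor\ge\frac{N\ln n}{13\gamma^2}.
\]
The trace has $n$ blocks of $\tau$ requests, so
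$T=n\tau\le Bn\ln n/\varepsilon^2$. For each block and each group, choose one
\emph{cold} object uniformly and independently. Given these choices, the
requests are independent. Each cold object has probability
$(1-\gamma)/(m(n-\gamma))$, and each other object has probability
$1/(m(n-\gamma))$.

\subsection{Online and Offline Misses}

Fix a time within a block. Let $X_x$ be the number of earlier requests for $x$
in that block, and let $u=-\ln(1-\gamma)\le2\gamma\le1$. Within each group, the
posterior probability $\pi_x$ that $x$ is cold is proportional to $e^{-uX_x}$.
Fix a group with cold object $c$ and average count $\bar X$. By Jensen's
inequality,
\[
\E\sum_{x\text{ in the group}}\pi_x^2=\E\pi_c\le\frac1n\,\E e^{u(\bar X-X_c)} .
\]
A request to the group changes $\bar X-X_c$ by
$Z=1/n-\mathbf 1\{c\text{ is requested}\}$. The indicator has mean between
$(1-\gamma)/n$ and $1/n$, so $\E Z\le\gamma/n$ and $\E Z^2\le1/n$. Hence
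$\E e^{uZ}\le1+u\gamma/n+u^2/n\le1+6\gamma^2/n$. Each request goes to the group
with probability $1/m$. The displayed quantity is therefore at most
$e^{6\gamma^2\tau/N}/n\le n^{-1/2}\le1/4$.

At least $N-B=m$ objects are absent from the policy's cache. Let $O$ consist of
the first $m$ of them. By Cauchy--Schwarz,
$\E\sum_{x\in O}\pi_x\le(m\,\E\sum_x\pi_x^2)^{1/2}\le m/2$. Given the past, the
next request misses with probability at least
$(m-\gamma\sum_{x\in O}\pi_x)/(m(n-\gamma))$. Thus
\[
\E M\ge T\,\frac{1-\gamma/2}{n-\gamma}.
\]

In each block, let $S$ hold everything except the cold objects and the first
$\lceil\delta B\rceil$ other objects. Then $B_S\le(1-\delta)B$, and
$\lceil\delta B\rceil\le\delta nm+1\le\varepsilon m$. At most $2m$ objects are
loaded between consecutive blocks, so $\Load(S)\le3N$. Also,
\[
(1+\varepsilon)\,\E M(S)\le(1+\varepsilon)\,T\,\frac{1-\gamma+\varepsilon}{n-\gamma}
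\le T\,\frac{1-\gamma+2\varepsilon}{n-\gamma}.
\]
Averaging \eqref{eq:form} over the workload gives
$3N\kappa\ge T(\gamma/2-2\varepsilon)/n=2\varepsilon\tau$. The lower bound on
$\tau$ now gives $\kappa\ge\ln n/(1248\,\varepsilon)$. \qed

\section{Counter-Width Lower Bound Details}
\label{app:bits}

This appendix proves Theorem~\ref{thm:bits}. We first show that the policy's
state must be correlated with the request counts. We then show that maintaining
this correlation takes memory at every time scale. The use of conditional means,
and of information conditioned on an earlier state, follows~\cite{BGW20}.

\subsection{From Hits to Request Counts}

Split the objects into $B$ pairs, and label the members of each pair $\pm1$. Let
$\gamma=32\varepsilon\le1/2$ and $n=\lceil C/\varepsilon^2\rceil$. Draw
$\theta_1,\ldots,\theta_B$ independently and uniformly from $[-\gamma,\gamma]$.
The trace has $n$ passes, so $T=nB$. Pass $i$ requests member $X_{g,i}$ of pair
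$g$ for $g=1,\ldots,B$ in order. Given $\theta$, these signs are independent,
and $X_{g,i}$ has mean $\theta_g$.

Just before request $(g,i)$, let $k_{g,i}$ be the number of resident members of
pair $g$, and let $a_{g,i}\in\{-1,0,1\}$ be the sum of their labels. The request
hits with conditional probability $(k_{g,i}+\theta_ga_{g,i})/2$. For a demand
policy, these members were already resident when pass $i$ began, so
$\sum_gk_{g,i}\le B$. Hence
\[
\frac{\E M}{T}\ge\frac12-\frac1{2T}\sum_{g,i}\E[\theta_ga_{g,i}] .
\]
Let $S$ hold the likelier member of each of the first
$\lfloor(1-\varepsilon)B\rfloor$ pairs. Then
$\E M(S)/T\le1/2-\gamma/4+2\varepsilon$. Both $\varepsilon M(S)$ and
$\kappa\Load(S)$ are at most $\varepsilon T$, so \eqref{eq:form} gives
$\E M/T\le1/2-\gamma/8$. There is therefore a $t\in\{0,\ldots,n-1\}$ with
\begin{equation}
\sum_g\E[\theta_ga_{g,t+1}]\ge\gamma B/4 .
\label{eq:advantage}
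\end{equation}

Write $\E_\theta$ for expectation with $\theta$ and the policy's random string
fixed. Let $Q_i$ be the state after pass $i$, and define
\[
Y_g(s,i)=\sum_{s<h\le i}(X_{g,h}-\theta_g),\qquad
Z_{g,i}=\E_\theta[Y_g(0,i)\mid Q_i],\qquad
V_i=\sum_g\E_\theta Z_{g,i}^2 .
\]
The variable $a_{g,t+1}$ is determined by $Q_t$ and the requests to earlier
pairs in pass $t+1$. Differentiating the likelihood of $X_{g,1},\ldots,X_{g,t}$
gives
\[
\frac{\partial}{\partial\theta_g}\E_\theta a_{g,t+1}
=\frac{\E_\theta[a_{g,t+1}Y_g(0,t)]}{1-\theta_g^2}
=\frac{\E_\theta[a_{g,t+1}Z_{g,t}]}{1-\theta_g^2}
\le\frac{(\E_\theta Z_{g,t}^2)^{1/2}}{1-\theta_g^2}.
\]
Integration by parts gives
$\E[\theta_gf(\theta_g)]=\frac12\E[(\gamma^2-\theta_g^2)f'(\theta_g)]$ for
smooth $f$. Since $(\gamma^2-\theta_g^2)/(1-\theta_g^2)\le\gamma^2$,
Cauchy--Schwarz bounds the left side of \eqref{eq:advantage} by
$\frac12\gamma^2\,\E\sqrt{BV_t}$. Some $\theta$ and some random string must
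therefore satisfy
\begin{equation}
V_t\ge\nu B,\qquad\text{where}\quad
\nu=\frac1{4\gamma^2}=2^{-12}\varepsilon^{-2}
\quad\text{and}\quad t\le\frac{C}{\varepsilon^2}=2^{12}C\nu .
\label{eq:variance}
\end{equation}
Since $V_t\le Bt$, this already implies $C\ge2^{-12}$.

\subsection{From Request Counts to Memory}

Fix this $\theta$ and this random string. The policy is now deterministic and
its inputs are independent. At indices $i\le0$, let the state be constant and
let there be no inputs, so that $V_i=0$. Entropy $\Ent$ and mutual information
$\Inf$ are in nats.

\begin{lemma}
\label{lem:scale}
For $s\le u\le i$, we have $V_i-V_s\le B(i-s)$ and
\[
V_i-V_s\le4(i-s)\bigl[\Ent(Q_i\mid Q_s)-\Ent(Q_i\mid Q_u)\bigr]+2B(i-u).
\]
\end{lemma}

\begin{proof}
Fix $g$, and put $Y=Y_g(s,i)$ and $\Delta=Z_{g,i}-Z_{g,s}$. Given $Q_s$, the
state $Q_i$ is independent of the first $s$ passes. Thus
$\E Z_{g,i}^2=\E[Z_{g,i}Y_g(0,i)]=\E[Z_{g,i}Z_{g,s}]+\E[Z_{g,i}Y]$. Since
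$\E[Z_{g,s}Y]=0$, this says that $\E[Z_{g,i}\Delta]=\E[\Delta Y]$. Because
$\Delta$ is a function of $(Q_s,Q_i)$,
\[
\E Z_{g,i}^2-\E Z_{g,s}^2=2\E[\Delta Y]-\E\Delta^2
\le\E\bigl(\E[Y\mid Q_s,Q_i]\bigr)^2 .
\]
The right side is at most $i-s$, which proves the first claim.

Now split $Y$ at $u$ and write $Y_g'=Y_g(s,u)$. The right side is at most
$2\E(\E[Y_g'\mid Q_s,Q_i])^2+2(i-u)$. Hoeffding's lemma gives
$\E e^{\lambda Y_g'}\le e^{\lambda^2(u-s)/2}$. By the variational formula for
relative entropy, any law at relative entropy $d$ from that of $Y_g'$ has
squared mean at most $2(u-s)d$. Since $Y_g'$ is independent of $Q_s$,
\[
\E\bigl(\E[Y_g'\mid Q_s,Q_i]\bigr)^2\le2(u-s)\,\Inf(Y_g';Q_i\mid Q_s).
\]
Let $\mathbf X$ denote all requests in passes $s+1,\ldots,u$. The variables
$Y_g'$ are independent functions of $\mathbf X$, so
\[
\sum_g\Inf(Y_g';Q_i\mid Q_s)\le\Inf(\mathbf X;Q_i\mid Q_s)
=\Ent(Q_i\mid Q_s)-\Ent(Q_i\mid Q_u).
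\]
The equality holds because $(Q_s,\mathbf X)$ determines $Q_u$ and affects $Q_i$
only through it. Summing over $g$ proves the second claim.
\end{proof}

Let $k^*=\lfloor\log_b(\nu/4)\rfloor$. We may assume that $k^*\ge1$. For
$1\le k\le k^*$, put
\[
h_k(i)=\Ent(Q_i\mid Q_{i-b^k})-\Ent(Q_i\mid Q_{i-b^{k-1}}).
\]
Apply Lemma~\ref{lem:scale} with $s=i-b^k$ and $u=i-b^{k-1}$, divide by $b^k$,
and sum over $i=1,\ldots,t$. The left side telescopes to the average of
$V_{t-b^k+1},\ldots,V_t$. By the first claim of the lemma, this average is at
least $V_t-Bb^k\ge3\nu B/4$. Also, $2Bt/b\le\nu B/4$ by \eqref{eq:variance} and
the choice of $b$. Hence
\[
\sum_{i=1}^th_k(i)\ge\nu B/8\qquad(1\le k\le k^*).
\]
If the state has $\beta$ bits, then for each $i$ the sum $\sum_kh_k(i)$
telescopes to at most $\Ent(Q_i)\le\beta$. Summing over $k$ gives
$k^*\nu B/8\le t\beta\le2^{12}C\nu\beta$. Therefore $\beta\ge k^*B/b$, as
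claimed. \qed

\end{document}
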